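\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Subpolynomial Uncertainty Principle for Floquet Multipliers of Entire Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javeed's uncertainty principle keeps the variance of a Floquet multiplier estimate away from zero as the noise perturbing a limit cycle vanishes. It comes from a model in which the transverse dynamics can be changed without moving the cycle. We ask what remains when the vector field is known to be holomorphic, and close to a given field, on a fixed complex ball. Suppose the given field is entire (e.g., polynomial), in any dimension, and consider a real simple nontrivial multiplier of an exponentially stable cycle. We prove that the worst-case mean squared error from $n$ cycles, under Brownian noise of amplitude $g\le1$, is at least $c_\eta n^{-1}(g^2/n)^\eta$ for every $\eta>0$. Thus no estimator converges like a power of $g$, however large the ball. Two examples, with the ball large and the neighborhood small, show how far this can be improved:
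\begin{enumerate}
\item[(a)] in an explicit family of planar cubic fields, the bound fails for generic parameters if $\eta$ is replaced by any prescribed function $\eta(g)\to0$, and
\item[(b)] near the van der Pol field, the mean squared error from an arbitrarily short record can be made at most $\exp(-(\log 1/g)^\kappa)$ for some $\kappa>0$, so there is no positive floor.
\end{enumerate}
\end{abstract}

\section{Introduction}

This note concerns a vector field $f$ with a stable periodic orbit, observed through one solution of
\begin{align}\label{eq:sde}
dx=f(x)\,dt+g\,dw(t),
\end{align}
where $w$ is a standard Brownian motion in $\R^d$ and $0<g\le1$. Javeed \cite{javeed} modeled the crossings of transverse sections by a periodic autoregression. In that model, unbiased estimates of a planar Floquet multiplier from $n$ cycles have variance at least $c/n$, with an explicit $c$ that does not depend on $g$.

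The autoregression treats the transverse contraction rates as free parameters. However, the orbit itself is observed with error of order $g$, and for a rigid class of fields the orbit carries information about those rates. In regular identifiable parametric families, errors are of order $g$ \cite{kutoyants}. Both test systems of \cite{javeed} are polynomial, which prompts the question:
\begin{quote}
\textit{If the field is known to be analytic on a large complex domain, how much can the shape of a periodic orbit reveal about its stability?}
\end{quote}

We make this precise as follows. A holomorphic map is \emph{real} if it sends real points to real points. Let $f_0$ be a real entire vector field on $\C^d$. Let $\gamma\subset\R^d$ be a periodic orbit of period $\tau$ whose $d-1$ nontrivial multipliers lie inside the unit circle, and let $\lambda$ be one of them, real and simple. Write $p_0=\gamma(0)$, and let $B_R$ be the open ball of radius $R$ about $0$ in $\C^d$. For any $R$ with $\gamma\subset B_{R-2}$, our model is
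\begin{align*}
\F=\Big\{f \text{ real and holomorphic on } B_R:\ \sup_{B_R}|f-f_0|\le\delta\Big\}.
\end{align*}
Fix a sufficiently thin tube $\mathcal U\subset\R^d$ around $\gamma$, of radius $r_0\le1/2$. We take $\delta\in(0,1/2]$ so small that $\gamma$ and $\lambda$ continue smoothly to an orbit $\gamma_f\subset\mathcal U$ and a multiplier $\lambda(f)$ for all $f\in\F$.

The \emph{record} is the whole path of \eqref{eq:sde} on $[0,n\tau]$, stopped if it leaves $\mathcal U$. Its law when $x(0)=p_0$ is $P_f$. The \emph{resolution} at $f_0$ is
\begin{align*}
\Delta(g,n)=\sup\big\{|\lambda(f)-\lambda|:\ f\in\F,\ p_0\in\gamma_f,\ \mathrm{TV}(P_f,P_{f_0})\le\tfrac12\big\},
\end{align*}
where TV is total variation distance. Le Cam's two-point argument \cite{tsybakov} gives, for every estimator $\hat\lambda$, biased or not,
\begin{align}\label{eq:lecam}
\sup_{f\in\F,\ p_0\in\gamma_f}\E_f\big(\hat\lambda-\lambda(f)\big)^2\ge\Delta(g,n)^2/8.
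\end{align}
Our main result, Theorem~\ref{thm:main}, shows that $\Delta$ decays more slowly than every power of $g$, for every such $f_0$. Theorem~\ref{thm:cubic} shows that this dependence on $g$ cannot be improved in general. Theorem~\ref{thm:vdp} shows that for the van der Pol field, with $R$ large and $\delta$ small, the worst-case error does tend to zero.

Apart from \cite{javeed}, the closest work we know is of two kinds. Scholl et al.\ \cite{scholl} and Shumaylov et al.\ \cite{shumaylov} reduce the identifiability of a field to whether a trajectory is a set of uniqueness; our lower bound holds even when it is one. Odani \cite{odani} proved that the van der Pol cycle is not algebraic, which we use in Theorem~\ref{thm:vdp}.

\section{Derivation of the Lower Bound}\label{sec:lower}

To hide a change of the multiplier, we need a holomorphic function that is far smaller on $\gamma$ than its transverse derivative is. There may be no nonzero function on $B_R$ that vanishes on $\gamma$ exactly. The derivation has three steps. We first show that the complex continuation of $\gamma$ escapes to infinity in the sense of harmonic measure. We then use a resultant to build a function that almost vanishes on $\gamma$. Last, we turn that function into a competing vector field.

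Throughout, $c$ and $C$ are positive constants that may change from line to line, $\varphi_f^t$ is the flow of $f$ in real or complex time, and $R'=R+2$. Let $\Phi(t)$ be the principal solution matrix of the variational equation along $\gamma$. Choose right and left eigenvectors $v_0,u_0$ of $\Phi(\tau)$ for $\lambda$, with $u_0^Tv_0=1$. The Floquet mode and its adjoint are
\begin{align*}
v(t)=\Phi(t)v_0,\qquad u(t)=\Phi(t)^{-T}u_0.
\end{align*}
Since $\lambda\ne1$, the vectors $v(t)$ and $\dot\gamma(t)$ are independent.

\subsection{Harmonic Measure on the Complex Orbit}

Let $L$ be the \emph{leaf} through $p_0$, i.e., its orbit under the complex-time flow of $f_0$. It is an open Riemann surface, injectively immersed in $\C^d$, and it may accumulate on itself. Topological terms for subsets of $L$ refer to the topology of the surface.

Fix a relatively compact domain $S_0\subset L$ that contains $\gamma$ and has real-analytic boundary. Call a domain $S\supset S_0$ \emph{admissible} if it has the same properties. Let $G_S$ be its Green function with pole $p_0$, and $\nu_S$ its harmonic measure at $p_0$. By monotonicity,
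\begin{align}\label{eq:c0}
G_S\ge c_0:=\min_\gamma G_{S_0}>0\quad\text{on }\gamma.
\end{align}

\begin{lemma}\label{lem:escape}
The infimum of $\int(1+|p|)^{-1/2}\,d\nu_S(p)$ over admissible $S$ is zero.
\end{lemma}

\begin{proof}
For large $K$, let $L_K$ be the component of $\{p\in L:|p|<K\}$ containing $\overline{S_0}$. Let $Z_t$ be Brownian motion on $L$, obtained by continuing the flow from $p_0$ along a planar Brownian path in complex time. The flow exists on a time disc of fixed radius from every point of $\overline{B_K}$. Hence $Z$ is defined up to its exit time $\sigma_K$ from $L_K$.

The stopped process is a bounded martingale in $\C^d$. It therefore converges, and $\int_0^{\sigma_K}|f_0(Z_t)|^2dt<\infty$. On the event $\sigma_K=\infty$ this forces $f_0(Z_t)\to0$. But $\log|f_0|$ is smooth, subharmonic and bounded above on $L_K$. So $C-\log|f_0(Z_{t\wedge\sigma_K})|$ is a nonnegative supermartingale and has a finite limit. Thus $\sigma_K<\infty$ almost surely.

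Exhaust $L_K$ by admissible domains \cite{ahlfors}. Their exit times increase to $\sigma_K$, so the integrals tend to $(1+K)^{-1/2}$. Now let $K\to\infty$.
\end{proof}

For a linear form $Y$ that is nonconstant on $L$, the Poisson--Jensen formula gives
\begin{align}\label{eq:jensen}
U(y):=\int\log|Y(p)-y|\,d\nu_S(p)=\log|Y(p_0)-y|+\sum_{p\in S,\ Y(p)=y}G_S(p)
\end{align}
for $y\ne Y(p_0)$. Roots are always counted with multiplicity. The right side shows that $U$ is finite and continuous away from $Y(p_0)$. Put $U^*=\sup_{|y|\le R'}U(y)$. We next arrange that $U$ nearly attains this supremum at a point of the orbit.

\begin{lemma}\label{lem:flat}
For each $\eta>0$ there are an admissible $S$, a real linear form $Y$ of norm one, and a point $p_1=\gamma(t_1)$ with $t_1\in[0,\tau]$, such that
\begin{align*}
Y(\dot\gamma(t_1))\ne0,\qquad Y(p_1)\ne Y(p_0),\qquad U(Y(p_1))>U^*-\eta.
\end{align*}
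\end{lemma}

\begin{proof}
Choose $Y$ and $t_1$ independently and uniformly. The first two conditions hold almost surely. Since $\log(1+x)\le\sqrt x$,
\begin{align*}
U^*-U(Y(p_1))\le\int\log\Big(1+\frac{2R'}{|Y(p-p_1)|}\Big)d\nu_S(p)\le\sqrt{2R'}\int|Y(p-p_1)|^{-1/2}d\nu_S(p).
\end{align*}
For $\xi\in\C^d$, the average of $|Y(\xi)|^{-1/2}$ over $Y$ is at most $C|\xi|^{-1/2}$, as one sees from the larger of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Since $\gamma$ is a smooth embedded curve, the average of $|p-\gamma(t_1)|^{-1/2}$ over $t_1$ is at most $C(1+|p|)^{-1/2}$. These constants do not depend on $S$, so Lemma~\ref{lem:escape} makes the expectation of the right side less than $\eta$.
\end{proof}

\subsection{Functions That Almost Vanish on the Orbit}

We project a piece of $L$ to a plane, add to one coordinate a term that is tiny on $\gamma$ and huge just outside $S$, and take the equation of the resulting curve. Adding a high power to push out a boundary is a familiar device in the construction of proper holomorphic discs \cite{fg}. The work here is to control the gradient of the equation.

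\begin{lemma}\label{lem:H}
Let $0<\eta<c_0/4$. For every sufficiently large integer $N$ there is a real holomorphic function $H$ on $B_{R'}$ with
\begin{align*}
|H|\le1,\qquad \max_\gamma|H|\le e^{-c_0N},\qquad \max_{0\le t\le\tau}\big|\nabla H(\gamma(t))\cdot v(t)\big|\ge e^{-2\eta N}.
\end{align*}
\end{lemma}

\begin{proof}
Take $S,Y,p_1$ from Lemma~\ref{lem:flat} and write $G=G_S$. Constants in this proof may depend on these choices but not on $N$.

\emph{Construction.} By reflection, $G$ extends harmonically to a domain $S'$ made by attaching thin collars to $\overline S$, and it is negative on the collars. Choose $a>0$ such that $\Sigma=\{G\ge-3a\}$ is compact in $S'$. The number of solutions of $Y(p)=y$ in $\Sigma$ is at most some $J$, independent of $y$.

A generic real linear form $X$ of norm one has the following two properties.
\begin{enumerate}
\item[(i)] The map $(X,Y)$ is injective on the span of $\dot\gamma(t_1)$ and $v(t_1)$.
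\item[(ii)] $X(p)\ne X(p_1)$ for each $p\in\Sigma\setminus\{p_1\}$ with $Y(p)=Y(p_1)$.
\end{enumerate}
For (ii) we use that $L$ is injectively immersed. Fix such an $X$.

There is a holomorphic function $W$ on $S'$ whose only zero is $p_0$, of order $N$, such that
\begin{align}\label{eq:W}
\log|W|=-NG+O(1)\quad\text{on }\Sigma.
\end{align}
Indeed, an open Riemann surface carries holomorphic $1$-forms with arbitrary prescribed periods (Behnke--Stein; see \cite[\S28]{forster}). Choose forms $\omega_j$ with periods $2\pi i\delta_{jk}$ on a basis of the finitely generated group $H_1(S')$. The form $-2N\partial G$ has imaginary periods and residue $N$ at $p_0$. So for suitable $s_j\in[0,1)$, all periods of $-2N\partial G+\sum s_j\omega_j$ lie in $2\pi i\mathbb Z$. Let $W$ be the exponential of a suitably normalized primitive. We remain free to multiply $W$ by a constant of modulus one.

Let $|x|,|y|\le R'$. For large $N$ we have $|X-x|\le|W|/2$ on $\{-3a\le G\le-a/2\}$. By Rouch\'e's theorem, $W+X-x$ has exactly $N$ zeros $q_1(x),\dots,q_N(x)$ in $\Sigma$, and all lie in $\{G>-a/2\}$. Their symmetric function
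\begin{align*}
E(x,y)=\prod_{j=1}^N\big(Y(q_j(x))-y\big)
\end{align*}
is holomorphic.

\emph{A reciprocity formula.} Fix a smooth $\chi:S'\to[0,1]$ that equals $1$ on $\{G\ge-a\}$ and is supported in $\{G\ge-2a\}$. Put $\ell=\log|1+(X-x)/W|$. On a fixed neighborhood of the support of $d\chi$, the function $\ell$ is harmonic and bounded by $\log2$. Hence the Laplacian of $\chi\ell$ is
\begin{align*}
2\pi\Big(\sum_j\delta_{q_j(x)}-N\delta_{p_0}\Big)
\end{align*}
plus a uniformly bounded function supported in $\Sigma$. Integrate it against $\log|Y-y|$, whose $L^1(\Sigma)$ norm is bounded uniformly in $y$. Green's identity gives, for $y\ne Y(p_0)$,
\begin{align}\label{eq:recip}
\log|E(x,y)|=N\log|Y(p_0)-y|+\sum_{p\in\Sigma,\ Y(p)=y}\chi(p)\log\Big|1+\frac{X(p)-x}{W(p)}\Big|+O(1).
\end{align}
If $Y(q_j(x))=y$ for some $j$, both sides are $-\infty$.

\emph{Upper bounds.} By \eqref{eq:W}, each summand in \eqref{eq:recip} is at most $N\max(G(p),0)+C$. Comparing with \eqref{eq:jensen}, we get $\log|E|\le NU^*+C_1$. If $(x,y)=(X(p),Y(p))$ with $p\in\gamma$, the summand for $p$ is zero. By \eqref{eq:c0}, the bound then improves by $c_0N$. Both bounds extend to $y=Y(p_0)$ by continuity. Therefore
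\begin{align*}
H_1(\zeta)=e^{-NU^*-C_1}E\big(X(\zeta),Y(\zeta)\big)
\end{align*}
satisfies $|H_1|\le1$ on $B_{R'}$ and $|H_1|\le e^{-c_0N}$ on $\gamma$.

\emph{Lower bound.} Let $\sigma=e^{-2\eta N}$, $\zeta=p_1+\sigma v(t_1)$ and $(x,y)=(X(\zeta),Y(\zeta))$. For large $N$, exactly one solution $p'\in\Sigma$ of $Y(p)=y$ is near $p_1$ in $L$. By (i), $|X(p')-x|\ge c\sigma$. By (ii) and compactness, the other solutions have $|X(p)-x|\ge c$.

Choose the phase of $W$ so that each of the at most $J$ numbers $\xi=(X(p)-x)/W(p)$ has argument at least $\pi/J$ away from $\pi$. Then $|1+\xi|\ge c\max(1,|\xi|)$ for each of them. Equations \eqref{eq:jensen}--\eqref{eq:recip} yield
\begin{align*}
\log|E(x,y)|\ge NU(y)+\log\sigma-C.
\end{align*}
For large $N$, continuity gives $U(y)>U^*-\eta$, and so $|H_1(\zeta)|\ge c\sigma e^{-\eta N}$. Taylor's theorem and Cauchy's estimates now give
\begin{align*}
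|\nabla H_1(p_1)\cdot v(t_1)|\ge ce^{-\eta N}-\sigma^{-1}e^{-c_0N}-C\sigma\ge2e^{-2\eta N}.
\end{align*}
Finally, put $H_1^*(\zeta)=\overline{H_1(\bar\zeta)}$. One of the real functions $(H_1+H_1^*)/2$ and $(H_1-H_1^*)/2i$ has all the required properties.
\end{proof}

\subsection{Applying the Two-Point Bound}

\begin{lemma}\label{lem:two}
There are $k,c_*>0$, depending only on the model, with the following property. Let $H$ be real and holomorphic on $B_{R'}$ with $|H|\le1$, and let $0<\beta\le1/2$. If
\begin{align*}
\max_{0\le t\le\tau}|\nabla H(\gamma(t))\cdot v(t)|\ge\beta
\qquad\text{and}\qquad
\alpha:=\max_\gamma|H|\le c_*\beta^k\frac{g}{\sqrt n},
\end{align*}
then $\Delta(g,n)\ge c_*\beta^k/\sqrt n$.
\end{lemma}

\begin{proof}
\emph{The perturbation.} Cauchy's estimates bound the Lipschitz constant of $\nabla H\cdot v$ on $[0,\tau]$, so
\begin{align}\label{eq:beta}
\int_0^\tau|u|^2(\nabla H\cdot v)^2\,dt\ge c\beta^3.
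\end{align}
The matrix $u(t)v(t)^T$ is $\tau$-periodic and analytic, so it extends holomorphically to a neighborhood of $\gamma$ in $\C^d$. Compact subsets of $\R^d$ are polynomially convex. By Oka's extension theorem \cite[\S2.7]{hormander}, we can therefore write $uv^T=\Gamma(\pi_1,\dots,\pi_m)$ on $\gamma$. Here the $\pi_j$ are polynomials bounded by $1$ on $\gamma$, and $\Gamma$ is holomorphic near the closed unit polydisc.

Truncating the Taylor series of $\Gamma$ at degree $D$ and taking real parts of coefficients gives a real polynomial matrix $M$. It satisfies $|M-uv^T|\le Ce^{-cD}$ on $\gamma$ and $|M|\le Ce^{CD}$ on $B_{R'}$. Take $D$ to be a large fixed multiple of $\log(1/\beta)$, rounded up. Then \eqref{eq:beta} gives
\begin{align*}
\int_0^\tau(u^TM\nabla H)(\nabla H\cdot v)\,dt\ge c\beta^3.
\end{align*}
Moreover, there are constants $c_1,k_1$ with $|c_1\beta^{k_1}M\nabla H|\le1$ on $B_{R+1}$. Put $h=c_1\beta^{k_1}H\,M\nabla H$ and $k_2=k_1+3$. Then $|h|\le1$ on $B_{R+1}$, $|h|\le\alpha$ on $\gamma$, and
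\begin{align}\label{eq:first}
\int_0^\tau u^TDh\,v\,dt\ge c\beta^{k_2}-C\alpha.
\end{align}
We set $k=2k_2$ and choose $c_*$ last.

\emph{The multiplier moves.} Consider $f_0+\sigma h$ for small $\sigma$. By the implicit function theorem, its multiplier is smooth in $\sigma$, with second derivative bounded uniformly in $h$. The first variations of the orbit and its period depend linearly on $h|_\gamma$, so they are $O(\alpha)$. Variation of constants in the variational equation gives
\begin{align*}
\frac{d}{d\sigma}\Big|_{\sigma=0}\log|\lambda(f_0+\sigma h)|=\int_0^\tau u^TDh\,v\,dt+O(\alpha).
\end{align*}
Take $\sigma=c_2\beta^{k_2}/\sqrt n$ with $c_2$ small, and put $f_1=f_0+\sigma h$. By \eqref{eq:first},
\begin{align*}
|\lambda(f_1)-\lambda|\ge c\sigma\beta^{k_2}-C\sigma^2\ge c\beta^k/\sqrt n.
\end{align*}

By Gronwall's inequality, the return map of $f_1$ moves $p_0$ by $O(\alpha)$. This map is a contraction in an adapted norm, so $\gamma_{f_1}$ contains a point $p_0+\xi$ with $|\xi|\le C\alpha$. The field $f(x)=f_1(x+\xi)$ has the same multiplier as $f_1$, and $p_0\in\gamma_f$. It belongs to $\F$ when $c_2$ and $c_*$ are small. On $\mathcal U$ it satisfies
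\begin{align}\label{eq:diff}
|f(x)-f_0(x)|\le C\alpha+C\sigma\dist(x,\gamma).
\end{align}

\emph{The laws stay close.} For a large fixed $T_*$, put $V(x)=\int_0^{T_*}\dist(\varphi_{f_0}^tx,\gamma)^2dt$. On a thin enough tube, $V$ is smooth and
\begin{align*}
f_0\cdot\nabla V=\dist(\varphi_{f_0}^{T_*}x,\gamma)^2-\dist(x,\gamma)^2\le-\tfrac12\dist(x,\gamma)^2.
\end{align*}
This is the thinness we require of $\mathcal U$. Since $V\ge0$ and $V(p_0)=0$, It\^o's formula gives $\E_{f_0}\int\dist(x(t),\gamma)^2dt\le Cg^2n$, the integral being over the duration of the record. By Girsanov's theorem and \eqref{eq:diff}, the Kullback--Leibler divergence satisfies
\begin{align*}
\mathrm{KL}(P_{f_0}\|P_f)=\frac1{2g^2}\,\E_{f_0}\int|f-f_0|^2dt\le Cn\Big(\frac{\alpha^2}{g^2}+\sigma^2\Big)\le\frac12
\end{align*}
when $c_2$ and $c_*$ are small. Pinsker's inequality gives $\mathrm{TV}(P_f,P_{f_0})\le1/2$.
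\end{proof}

Neither $c_0$ nor $k$ depends on $\eta$. Combining the last two lemmas therefore yields our uncertainty principle.

\begin{theorem}\label{thm:main}
Let $f_0$ be a real entire vector field on $\C^d$, and let $\lambda$ be a real simple nontrivial multiplier of an exponentially stable periodic orbit. For every model $\F$ as in the introduction and every $\eta>0$, there is $c_\eta>0$ such that
\begin{align}\label{eq:up}
\boxed{\Delta(g,n)^2\ \ge\ \frac{c_\eta}{n}\Big(\frac{g^2}{n}\Big)^{\eta}}
\end{align}
for all $0<g\le1$ and $n\ge1$. By \eqref{eq:lecam}, every estimator has worst-case mean squared error at least one eighth of the right side.
\end{theorem}

\begin{proof}
We may assume $\eta<1$. Apply Lemma~\ref{lem:H} with $\eta_1=c_0\eta/(4k)$ in place of $\eta$, and with
\begin{align*}
N=N_0+\big\lceil(2/c_0)\log(\sqrt n/g)\big\rceil
\end{align*}
for a large constant $N_0$. Put $\beta=e^{-2\eta_1N}$. Then $\beta^k=e^{-c_0\eta N/2}\ge c(g/\sqrt n)^\eta$. Also $\alpha\beta^{-k}\le e^{-c_0N/2}\le c_*g/\sqrt n$. Lemma~\ref{lem:two} gives \eqref{eq:up}.
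\end{proof}

\section{Validation on Two Systems}\label{sec:ex}

We test \eqref{eq:up} on two planar systems. In both, the leaf returns close to itself. A function that is small on $\gamma$ is then small on neighboring sheets of the leaf, so its transverse derivative is small too. Symbols local to Section~\ref{sec:lower} are now reused.

Let $A$ bound all fields of $\F$ on $B_R$, and put $r=1/(5A)$. Given $f\in\F$ and a holomorphic map $h$ with $|h|\le1$ on $B_R$, define
\begin{align*}
m(q)=\max_{t\in\C,\ |t|\le r}|h(\varphi_f^tq)|,\qquad q\in B_{R-1}.
\end{align*}
The flow from $q$ stays in $B_R$ for $|t|\le4r$. The three-circles theorem with radii $r,2r,4r$ gives $m(\varphi_f^tq)\le m(q)^{1/2}$ for $|t|\le r$. Consequently,
\begin{align}\label{eq:prop}
m(q')\le m(q)^{2^{-j}}
\end{align}
whenever $q$ and $q'$ are joined inside $B_{R-1}$ by a path in a leaf of $f$ whose length $\int|dt|$ is at most $jr$.

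Fix $0<T\le\min(r,\tau,r_0/(4A))$, and let $x(0)$ be within $r_0/2$ of $\gamma$. Say that $f$ \emph{fits} the record if the path stays in $\mathcal U$ up to time $T$ and
\begin{align*}
\max_{t\le T}\Big|x(t)-x(0)-\int_0^tf(x(s))\,ds\Big|\le2\sqrt g.
\end{align*}
For small $g$, outside an event of probability $Ce^{-c/g}$, the true field fits and its residual $gw$ is at most $\sqrt g$.

\begin{lemma}\label{lem:fit}
There is $c>0$ such that, for small $g$, if $f$ and $f+h$ belong to $\F$ and fit the same record, then $m(x(0))\le g^c$.
\end{lemma}

\begin{proof}
Gronwall's inequality gives $|x(t)-\varphi_f^tx(0)|\le C\sqrt g$ on $[0,T]$. Hence $I(t)=\int_0^th(\varphi_f^sx(0))\,ds$ is $O(\sqrt g)$ there. It is also holomorphic and bounded on $|t|\le4r$. The two-constants theorem gives $|I|\le Cg^{c'}$ on $|t|\le2r$. Cauchy's estimate for $I'$ finishes the proof.
\end{proof}

\subsection{A Cubic Oscillator}

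For $\mu\in[1,2]$, let $f_0$ be the field
\begin{align}\label{eq:cubic}
\dot x=\tfrac\mu2x(1-D)-yD,\qquad \dot y=\tfrac\mu2y(1-D)+xD,\qquad D=x^2+2y^2.
\end{align}
In the coordinates $(x,y)=\sqrt\rho\,(\cos\theta,\sin\theta)$, we have $\dot\theta=D$ and
\begin{align}\label{eq:rho}
\frac{d\rho}{d\theta}=\mu\Big(\frac1{1+\sin^2\theta}-\rho\Big).
\end{align}
This linear equation has one periodic solution $\rho_*$, which is positive. It gives a stable cycle $\gamma$ with $\lambda=e^{-2\pi\mu}$. We take $p_0$ at $\theta=0$. By compactness, the constants above can be chosen uniformly in $\mu$.

\begin{theorem}\label{thm:cubic}
Let $R$ be sufficiently large and $\delta$ sufficiently small. For every function $\eta(g)$ tending to $0$ as $g\to0$, there is a residual set of $\mu\in[1,2]$ for which the system \eqref{eq:cubic} has
\begin{align*}
\liminf_{g\to0}\ g^{-\eta(g)}\Delta(g,1)=0.
\end{align*}
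\end{theorem}

\begin{proof}
The forcing in \eqref{eq:rho} has a simple pole at $\theta_*=i\operatorname{arsinh}1$. Let $\ell_0$ be a loop based at $0$ that encircles only this pole. Continuing any solution around $\ell_0$ adds
\begin{align*}
b_\mu=2\pi i\mu e^{\mu\theta_*}/\sin2\theta_*\ne0
\end{align*}
to its value at $0$. Let $\ell_1$ run along the real axis to $-2\pi$, follow $\ell_0-2\pi$, and return. It adds $\lambda b_\mu$.

Fix $\mu_0$ with rational multiplier $\lambda_0=p/q$. Concatenate $q$ copies of $\ell_1$ and $p$ copies of $\ell_0^{-1}$, ordered so that the partial sums of the increments $\lambda_0$ and $-1$ stay in $[-1,1]$. Along this loop, the continuation of $\rho_*$ returns to its initial value and is bounded by an absolute constant. Deform the loop slightly to avoid the isolated zeros of $\rho$, and traverse it twice so that $\sqrt\rho$ also returns. We obtain a closed path in $L$ of finite length $\int|d\theta/D|$. It lies in $B_{R-2}$ once $R$ exceeds an absolute constant.

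Now let $\mu\ne\mu_0$ be close to $\mu_0$. The same loop in the $\theta$-plane leads from $\rho_*(0)$ to $\rho_*(0)+\sigma$, on the same branch of $\sqrt\rho$, where
\begin{align*}
\sigma=2b_\mu(q\lambda-p)\ne0.
\end{align*}
Continuing along $0\le\theta\le2\pi$, we find that $L$ contains both curves $\rho=\rho_*(\theta)$ and $\rho=\rho_*(\theta)+\sigma e^{-\mu\theta}$. Their points are joined to $p_0$ by paths in $L\cap B_{R-1}$ whose lengths stay bounded as $\mu\to\mu_0$.

Let $f=f_0+h$ be any competitor in the definition of $\Delta(g,1)$. Since $\mathrm{TV}(P_f,P_{f_0})\le1/2$, for small $g$ both fields fit some common record. Apply Lemma~\ref{lem:fit} and \eqref{eq:prop} with the flow of $f_0$. They give $m\le g^{\vartheta}$ on both curves, where $\vartheta>0$ does not depend on $f$ or on $\mu$ near $\mu_0$.

Choose $g$ so that $g^\vartheta=|\sigma|^2$; this $g$ tends to zero as $\mu\to\mu_0$. A difference quotient between the two curves gives $|\partial_\rho h|\le C|\sigma|$ on $\gamma$. Cauchy's estimate bounds the derivative of $h$ along $\gamma$ by $C|\sigma|^2$. Thus $|h|+|Dh|\le C|\sigma|$ on $\gamma$. The orbit and period of $f$ are therefore within $C|\sigma|$ of those of $f_0$. Liouville's formula $\lambda(f)=\exp\oint_{\gamma_f}\operatorname{div}f\,dt$ now gives
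\begin{align*}
\Delta(g,1)\le C|\sigma|=Cg^{\vartheta/2}.
\end{align*}

For an integer $j\ge1$, consider the set of $\mu$ for which $\Delta(g,1)\le g^{\eta(g)}/j$ at some $g<1/j$. We have shown that it contains a punctured neighborhood of every $\mu_0$ with rational multiplier. So it contains a dense open set. The intersection over $j$ is residual.
\end{proof}

\subsection{The van der Pol Oscillator}

Theorem~\ref{thm:cubic} concerns a single field and a sequence of noise levels. We now prove an upper bound that is uniform over $\F$ and holds for all small $g$. The field $f_0$ is the first example of \cite{javeed},
\begin{align}\label{eq:vdp}
\varepsilon\dot x=y-\frac{x^3}3+x,\qquad \dot y=a-x,
\end{align}
with any $\varepsilon>0$ and $a\in\R$ for which it has an exponentially stable cycle. After moving the equilibrium to the origin, it reads
\begin{align*}
\varepsilon\dot x=y-F(x),\qquad\dot y=-x,\qquad F(x)=\frac{x^3}3+ax^2+bx,\qquad b=a^2-1.
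\end{align*}
To study large $y$, substitute $x=v/z$, $y=1/(3z^3)$ and $s=-1/(12\varepsilon z^4)$. The leaves satisfy
\begin{align}\label{eq:inf}
\frac{dz}{dv}=\frac{3\varepsilon z^5v}{\Pi},\qquad\frac{ds}{dv}=\frac v\Pi,\qquad\Pi=1-v^3-3azv^2-3bz^2v+3\varepsilon z^4v^2.
\end{align}

Let $\omega=e^{2\pi i/3}$. For $j=0,1,2$, continue solutions along a loop from $v=0$ that encircles $\omega^j$ alone. This defines a \emph{holonomy map} $T_j(z)=z+O(z^5)$ for small $z$, which sends each point of $\{v=0\}$ to a point of the same leaf. In the coordinate $s$,
\begin{align}\label{eq:T}
T_j^{\pm1}(s)=s\pm e_j+O(|s|^{-1/4}),\qquad (T_j^{\pm1})'(s)=1+O(|s|^{-5/4}),\qquad e_j=-\frac{2\pi i}{3\omega^j}.
\end{align}
On the punctured $z$-disc we measure distances and derivatives in the flat metric $|ds|$.

The use of holonomy at infinity to make leaves recur goes back to Khudai-Verenov and Ilyashenko (see \cite{iy}). Noncommuting germs like these are known to produce rich dynamics \cite{nakai}, including contractions \cite{bll}. We must check that our germs do not commute and that $L$ reaches them. We then construct the contractions directly.

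\begin{lemma}\label{lem:comm}
The germs $T_0,T_1,T_2$ do not all commute.
\end{lemma}

\begin{proof}
Suppose they do. A germ tangent to the identity is the time-one map of a unique formal vector field of order at least two \cite{iy}. For $T_0$ this field is $(e_0+O(z))\partial_s$, where $\partial_s=3\varepsilon z^5\partial_z$. By uniqueness, every $T_j$ preserves it.

Transporting it along the leaves of \eqref{eq:inf} therefore gives a nonzero formal field $V\partial_s$, where $V=\sum_{k\ge0}V_k(v)z^k$ has single-valued holomorphic coefficients on $\C\setminus\{v^3=1\}$. This field commutes with $\partial_v+(v/\Pi)\partial_s$. In terms of $U=\Pi V=\sum U_k(v)z^k$, that says
\begin{align}\label{eq:U}
\Pi U_v-\Pi_vU+vU_s=0.
\end{align}

Each $U_k$ is a polynomial of degree at most $3$. Indeed, if this holds for smaller indices, the coefficient of $z^k$ in \eqref{eq:U} gives
\begin{align*}
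\Big(\frac{U_k}{1-v^3}\Big)'=\frac{P_k(v)}{(1-v^3)^2}
\end{align*}
with $P_k$ a polynomial of degree at most $4$. A single-valued primitive of the right side is rational, has at most simple poles at the roots of $1-v^3$, and is bounded at infinity. This proves the claim.

Equation \eqref{eq:U} says that $(\Pi\,ds-v\,dv)/U$ is closed. Also,
\begin{align*}
(y-F)\,dy+\varepsilon x\,dx=-\varepsilon z^{-2}(\Pi\,ds-v\,dv).
\end{align*}
Hence $K=z^{-2}U(zx,z)$ is a nonzero solution of $(y-F)K_x+F'K=\varepsilon xK_y$. It has degree at most $3$ in $x$, so we can write
\begin{align*}
K=k_3\,(F(x)-y)+k_2x^2+k_1x+k_0,
\end{align*}
where the $k_i$ are formal Laurent series in $y^{-1/3}$. The coefficients of $x^4,\dots,x^0$ give, in order,
\begin{gather*}
k_2=\varepsilon k_3',\qquad 2k_1=3ak_2+3\varepsilon k_2',\qquad k_0=2bk_2-ak_1+\varepsilon k_1',\\
3yk_2+\varepsilon k_3+2ak_0=\varepsilon k_0',\qquad yk_1+bk_0=0.
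\end{gather*}
If $k_2=0$, then $K=0$. So $k_2$ has a leading term, of order $y^\alpha$ say.

If $a\ne0$, then $k_1$ has order exactly $y^\alpha$ and $k_0=O(y^\alpha)$. This contradicts the last equation.

If $a=0$, then $b=-1$ and $k_0=-2k_2+\frac32\varepsilon^2k_2''$. The derivative of the fourth equation, and the fifth equation, become
\begin{align*}
3yk_2'+4k_2=\varepsilon k_0'',\qquad 3\varepsilon yk_2'+4k_2=3\varepsilon^2k_2''.
\end{align*}
Their leading terms force $\alpha=-4/3$ and $\varepsilon=1$. Then $k_0''=3k_2''$. But $k_2''\ne0$, and $k_0''$ has the same leading term as $-2k_2''$. This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:reach}
The leaf $L$ meets $\{x=0\}$ at points with $|y|$ arbitrarily large.
\end{lemma}

\begin{proof}
The foliation extends to $\mathbb P^1_x\times\C_y$. It is regular and transverse along $x=\infty$, and its only singular point is the origin. Let $Z$ be the closure of $L$ in this space. Then $Z\setminus\{0\}$ is a union of leaves. Suppose the lemma fails. By transversality, $Z\cap\{x=0\}$ is then bounded.

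Take small open discs $D_j$ about the points $v=\omega^j$. For small $z$, the form $v\,dv/\Pi$ is holomorphic on the compact connected set $\mathbb P^1\setminus\bigcup D_j$. By \eqref{eq:inf}, a point over this set with small $z\neq0$ lies on the same leaf as a point with $v=0$ and small $z\ne0$. So all points of $Z$ with small $z$ have $v\in\bigcup D_j$. The solutions $v(s)$ through these points cannot reach $\partial D_j$, and hence continue along every path in a punctured $z$-disc.

On $D_j$ the equation is $dv/ds=\Pi/v$, and $\partial_v(\Pi/v)$ is within $1$ of $-3\omega^j$. Two distinct solutions in $D_j$ would separate exponentially when continued out along a ray on which $-\omega^js>0$. So there is at most one. Thus, over a region $|y|>y_1$, the set $Z$ consists locally of at most three disjoint holomorphic graphs, on which $|x|$ is comparable to $|y|^{1/3}$.

Every leaf in $Z$ enters this region. Otherwise $|y|$ would attain a positive maximum on the compact closure of that leaf, necessarily at a regular point. This violates the maximum principle, since $y$ is nonconstant on every leaf.

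By holonomy, $Z$ is therefore a smooth complex curve near each of its points other than the origin. Its closure in $\mathbb P^1\times\mathbb P^1$ adds only $(\infty,\infty)$. The Remmert--Stein theorem extends an analytic curve across isolated points, and Chow's theorem then shows that $Z$ is algebraic \cite{chirka}. So $\gamma$ lies on an algebraic curve.

Odani's theorem \cite{odani} states that a polynomial Li\'enard equation $\ddot x+P(x)\dot x+Q(x)=0$ has no algebraic solution curve in the $(x,\dot x)$-plane if $P,Q\ne0$, $\deg P\ge\deg Q$ and $Q/P$ is nonconstant. Our system has $P=F'/\varepsilon$ and $Q=x/\varepsilon$, and $(x,y)\mapsto(x,\dot x)$ is a polynomial automorphism. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:ifs}
There is a flat disc $\Omega$ of radius $100$ in $\{x=0,\ y\ne0\}$ with the following properties, where $\Omega_t$ is the concentric closed disc of radius $t$. The leaf $L$ meets $\Omega_4$. There are injective holonomy maps $\Gamma_0,\Gamma_1:\Omega\to\Omega_6$ whose images are a positive distance apart. The leaf paths defining them stay in a compact subset of $\C^2\setminus\{0\}$ and have bounded length.
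\end{lemma}

\begin{proof}
We first prove a steering property. If $q,q'$ have $|s|\ge s_0$, with $s_0$ large, then some word $\mathsf w$ in the $T_j^{\pm1}$ is defined and injective on the unit disc about $q$, has $|\mathsf w'|\le2$ there, and sends $q$ to within $4$ of $q'$.

Join $q$ to $q'$ by a circular arc and a radial segment. Along this path, $\int|s|^{-5/4}|ds|\le Cs_0^{-1/4}$. Advance a marker along the path in unit steps, the last possibly shorter. Whenever the current image of $q$ is at distance $t\in(4,5]$ from the marker, apply one $T_j^{\pm1}$. The six vectors $\pm e_j$ have length $l=2\pi/3$, and one of them points within $30^\circ$ of the marker. Since $t^2-\sqrt3\,lt+l^2<12$, that choice restores the distance to less than $4$ when $s_0$ is large. By \eqref{eq:T} and induction, each partial word has derivative at most $\exp(Cs_0^{-1/4})\le2$ on the unit disc. This proves the steering property.

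By Lemma~\ref{lem:comm}, some commutator $Q$ of two of the $T_j$ is not the identity. By \eqref{eq:T}, it changes $s$ by $O(z)$. So $Q(z)=z+a_Qz^{k+1}+\cdots$ with $a_Q\ne0$ and $k\ge5$. In the coordinate $\zeta=-1/(ka_Qz^k)$, it has the form $\zeta+1+O(|\zeta|^{-1/k})$, with derivative $1+O(|\zeta|^{-1-1/k})$. On a half-plane where $\operatorname{Re}\zeta$ is large, each iterate increases $\operatorname{Re}\zeta$ by at least $1/2$. The iterates $Q^j$ therefore have bounded derivatives in $\zeta$.

This half-plane contains a sector in $s$. Choose $\Omega$ far out in that sector. Since $|ds/d\zeta|=C|\zeta|^{4/k-1}\to0$, the flat diameter of $Q^j(\Omega)$ tends to zero. For large $j$, steer this set back toward the center of $\Omega$ by a word $\mathsf w$, and put
\begin{align*}
\Gamma_0=\mathsf w\circ Q^j,\qquad\Gamma_1=Q\circ\Gamma_0.
\end{align*}
The image of $\Gamma_0$ lies in $\Omega_5$ and has diameter as small as we please. The fixed point $z=0$ of $Q$ is isolated, so $Q$ moves each point of $\Omega_5$ by a distance between some $d_0>0$ and $1$. The two images are separated once the diameter is below $d_0$.

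Both maps are finite words in the $T_j^{\pm1}$, which gives the assertion about paths. Lemma~\ref{lem:reach} and steering show that $L$ meets $\Omega_4$.
\end{proof}

This configuration is compact, so it survives small perturbations of the field.

\begin{theorem}\label{thm:vdp}
Suppose \eqref{eq:vdp} has an exponentially stable cycle $\gamma$. Let $R$ be sufficiently large and $\delta$ sufficiently small. There are $\kappa>0$ and a neighborhood $\mathcal V$ of $\gamma$, containing every $\gamma_f$, with the following property. For each $T>0$, some estimator using only the record on $[0,T]$ satisfies
\begin{align*}
\sup_{f\in\F,\ x(0)\in\mathcal V}\E_f\big(\hat\lambda-\lambda(f)\big)^2\le\exp\big(-(\log1/g)^\kappa\big)
\end{align*}
for all sufficiently small $g$.
\end{theorem}

\begin{proof}
Let $B_{R-2}$ contain $\gamma$, the paths of Lemma~\ref{lem:ifs}, and a path in $L$ from $\gamma$ to $\Omega_4$. Solutions depend continuously on the field and the initial point. So for small $\delta$ and $\mathcal V$, the following hold uniformly in $f\in\F$.
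\begin{itemize}
\item Each point of $\mathcal V$ is joined to a point of $\Omega_8$ in a leaf of $f$.
\item The perturbed holonomy maps $\Gamma_0^f,\Gamma_1^f$ send $\Omega_8$ into itself. For some $\beta\in(0,1)$, they multiply distances by at least $\beta$, and their images are at least $\beta$ apart.
\item All the paths involved lie in $B_{R-1}$ and have bounded length.
\end{itemize}
Decrease $\delta$ so that every $\gamma_f$ lies in $\mathcal V$, and decrease $T$ so that Lemma~\ref{lem:fit} applies.

Fix a sequence that is dense in $\F$ for the supremum norm on $\mathcal U$. Let $\hat f$ be its first member that fits the record, or $f_0$ if none does. Set $\hat\lambda=\lambda(\hat f)$. Outside an event of probability $Ce^{-c/g}$, both $\hat f$ and the true field $f$ fit. Assume this, and put $h=\hat f-f$ and $N=\log(1/g)$.

Lemma~\ref{lem:fit} and \eqref{eq:prop} give a point $q\in\Omega_8$ with $m(q)\le e^{-cN}$. Apply to $q$ all words of length $j$ in $\Gamma_0^f,\Gamma_1^f$. This gives $J=2^j$ points of $\Omega_8$ that are pairwise at least $\beta^j$ apart. By \eqref{eq:prop}, each has $m\le\exp(-c\vartheta^jN)$, for a fixed $\vartheta\in(0,1)$.

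For $|t|\le r$, the map $h\circ\varphi_f^t$ is holomorphic and bounded by $1$ on $\Omega$. Interpolate it at these $J$ points, and bound the remainder by Hermite's integral over $\partial\Omega_{50}$. On $\Omega_8$ we obtain
\begin{align*}
|h\circ\varphi_f^t|\le J\Big(\frac{16}{\beta^j}\Big)^Je^{-c\vartheta^jN}+\frac{50}{42}\Big(\frac{16}{42}\Big)^J.
\end{align*}
Take $j=\lfloor\kappa_0\log_2N\rfloor$, with $\kappa_0\in(0,1/2)$ so small that $\vartheta^j\ge N^{-1/2}$. The logarithm of the first term is at most $CjJ-c\sqrt N$. So the sum is at most $2^{-J}$ for large $N$.

The fields in $\F$ are uniformly transverse to $\Omega_8$. Hence the sets $\varphi_f^t(\Omega_8)$, $|t|\le r$, cover a ball of fixed radius in $\C^2$. The two-constants theorem on complex lines through its center gives $|h|\le e^{-cJ}$ on $B_{R-1}$. By Cauchy's estimates and the Lipschitz dependence of the multiplier on the field,
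\begin{align*}
|\hat\lambda-\lambda(f)|\le C\exp(-cN^{\kappa_0}).
\end{align*}
On the exceptional event the error is bounded. Any $\kappa\in(0,\kappa_0)$ therefore works.
\end{proof}

\section{Concluding Remarks}

For the models considered here, the question in the introduction has the following answer:
\begin{quote}
\textit{The shape of an orbit of an entire field can determine its multiplier as the noise vanishes, but never with a worst-case error that is polynomially small in the noise.}
\end{quote}
We close with some comments on scope.
\begin{itemize}
\item Theorem~\ref{thm:vdp} does not contradict the inequality of \cite{javeed} within the autoregressive model. It shows that the positive floor depends on the freedom that model allows. The theorem is asymptotic, and we make no claim about noise levels met in practice.

\item Sometimes the floor survives. Suppose $d=2$ and a nonzero entire function vanishes on $\gamma$, as happens for a circular cycle. We may take it to be real. Some partial derivative $H$ of it, possibly of order zero, vanishes on $\gamma$ while $\nabla H$ does not vanish identically there. After rescaling $H$, Lemma~\ref{lem:two} applies with $\alpha=0$ and gives \eqref{eq:up} with $\eta=0$.

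\item Theorem~\ref{thm:main} allows continuous observation, so it also bounds every estimator built from section crossings. It needs no information about the global geometry of the leaf. In particular, it applies to each real simple nontrivial multiplier of an exponentially stable Lorenz orbit. We do not know whether the floor survives for such orbits.

\item For the van der Pol system and a fixed number of cycles, Theorems~\ref{thm:main} and~\ref{thm:vdp} place the minimax mean squared error between $g^{o(1)}$ and $\exp(-(\log1/g)^\kappa)$. We have not determined its exact order.
\end{itemize}

\end{document}
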